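# Online Learning with Feedback Graphs: The Price of Exploration in Hindsight

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online learning with a feedback graph, a poor action may be worth playing for what it reveals about the others. Kocák and Carpentier (2023) determined the minimax regret at every horizon through a complexity $Q^*$ that charges each such play the largest possible price, one. We ask whether this price can be replaced by the action's average gap to the best action *at the end of the game*, when the losses are arbitrary. We show that it can. One algorithm has regret $\widetilde O(Q^*(g))$ with high probability against any adaptive adversary, where $g$ is the vector of final gaps and $Q^*(g)$ is the complexity at these prices. A matching lower bound holds for every directed graph and horizon, even when the final gaps are announced in advance for all actions except an undisclosed winner. On a large star whose hub finishes $\Gamma$ behind the best action, the rate is $\sqrt T+(\Gamma T)^{1/3}$ instead of $T^{2/3}$. The algorithm takes linear time per round and computes no dominating sets.

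## 1. Introduction

We study a game of $T$ rounds with $N$ actions. In round $t$, an adversary assigns a loss $\ell_{t,i}\in[0,1]$ to each action $i$. The learner plays an action $i_t$ and sees the losses of the out-neighbors of $i_t$ in a known graph. With $L_{t,i}\triangleq\sum_{s\le t}\ell_{s,i}$, the *regret* and the *gaps in hindsight* are

$$
\mathcal R_T\triangleq\sum_{t=1}^T\ell_{t,i_t}-\min_kL_{T,k},\qquad g_j\triangleq\frac{L_{T,j}-\min_kL_{T,k}}{T}.
$$

A regret bound for this game has to account for actions that are played only because they are informative. Earlier work prices these plays in three ways.

**Worst-case prices** (Mannor and Shamir, 2011; Kocák et al., 2014; Alon et al., 2015). For long horizons, the minimax regret is $\widetilde\Theta(\sqrt{\alpha T})$ on strongly observable graphs and $\widetilde\Theta(\delta^{1/3}T^{2/3})$ on weakly observable ones. Here $\alpha$ is the independence number and $\delta$ the weak domination number. Chen et al. (2021) and Eldowa et al. (2023) sharpened these rates, and Luo et al. (2023) obtained them with high probability. For graphs with all self-loops, Kocák and Carpentier (2023) found the rate at every horizon. These bounds are the same whether the informative actions turn out to be good or bad.

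**Stochastic prices** (Buccapatnam et al., 2014; Wu et al., 2015; Marinov et al., 2022). For i.i.d. losses, a play costs the mean gap of the action, and regret is governed by covering programs with these prices. Best-of-both-worlds algorithms (Ito et al., 2022; Rouyer et al., 2022) give gap-dependent bounds under stochastic or self-bounding assumptions. On general sequences, they give the worst-case rates.

**Small losses** (Lee et al., 2020; Zhang et al., 2026). These bounds replace $T$ by the total loss of the best action or of a dominating set. This gains nothing when all losses are near $1/2$. The adversarial result closest to ours is by Lee et al. (2020). For a class of bipartite weakly observable graphs, their algorithm has regret of order $\sqrt T$ when the best action is a revealing one, and of order $T^{2/3}$ in general.

### 1.1 Contribution

We ask whether the stochastic prices remain valid for arbitrary losses, with the final gaps $g_j$ in place of the mean gaps. There are reasons for doubt. The vector $g$ is undetermined while the learner explores. The adversary can make an action expensive exactly when it is needed and repair its total later. The set of actions that needs observing also changes during the game.

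The answer is nevertheless positive. We define a complexity $Q^*(c)$ for each price vector $c$ and prove the following.

- The algorithm Exp3-HP (for **H**indsight **P**rices) has regret $\widetilde O(Q^*(g))$ without any knowledge of $g$ (Theorem 4.2).
- A lower bound matches this up to logarithmic factors, on loss sequences with prescribed final gaps (Theorem 3.1 and Corollary 5.1).

Both results hold for every directed graph, with or without self-loops. Setting all prices to one recovers the characterization of Kocák and Carpentier. In their regime $T\le N^3$, it also reduces the factor $\log^{10}N$ in their upper bound to $\log^{3/2}N$, and to $\log N$ for undirected graphs.

## 2. Problem Setting

Let $G=(V,E)$ be a directed graph on $V=[N]$, with $N\ge2$ and $T\ge2$. The adversary may choose $\ell_t$ as a function of the past, but does so before $i_t$ is drawn. The vector $g$ may therefore be random. Our lower bound uses only sequences fixed in advance.

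### 2.1 Auxiliary Definitions

We write $N^{out}_j\triangleq\{i:(j,i)\in E\}$ and $N^{in}_i\triangleq\{j:(j,i)\in E\}$. Playing $j$ reveals $\ell_{t,i}$ for all $i\in N^{out}_j$. The graph is *undirected* if $E$ is symmetric. For a vector $x$ and a set $A$, let $x(A)\triangleq\sum_{i\in A}x_i$. We write $a\vee b$ for $\max\{a,b\}$, and $\widetilde O$ hides logarithms of $N$ and $T$.

**Definition 2.1.** A vector $x\in\mathbb R_+^N$ *covers* a set $I\subseteq V$ if $x(N^{in}_i)\ge1$ for every $i\in I$.

Actions that are seen by all other actions but not by themselves need separate treatment. We collect them in

$$
F\triangleq\{i:N^{in}_i=V\setminus\{i\}\}.
$$

This set is empty when $G$ has all self-loops.

### 2.2 The Bound of Kocák and Carpentier and a Motivating Example

Consider a star with self-loops, whose hub observes $N-1\ge T^{1/3}$ leaves. Kocák and Carpentier show that its minimax regret is $\widetilde\Theta(T^{2/3})$. Comparing the leaves to accuracy $\Delta$ takes $1/\Delta^2$ plays of the hub at price one, and the remaining error costs $T\Delta$.

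Suppose now that the hub finishes $\Gamma$ behind the best action. If the losses were i.i.d., a play of the hub would cost $\Gamma/T$, and the same balance would give $\sqrt T+(\Gamma T)^{1/3}$. For $\Gamma=T^{3/4}$ this is $T^{7/12}$. That is below both the minimax rate and the regret of always playing the hub. We want this rate on every sequence, without knowing $\Gamma$.

### 2.3 Problem Complexity

Suppose that the actions of a set $I$ are tied up to $\Delta$ for part of the game. Each must be observed about $1/\Delta^2$ times. A play inside $I$ costs $\Delta$, and a play of $j\notin I$ costs its price $c_j$.

**Definition 2.2.** For $c\in[0,1]^N$, $\Delta\in(0,1/2]$ and nonempty $I\subseteq V$, let

$$
\kappa_I(c,\Delta)\triangleq\min\Big\{\Delta\,x(I)+\sum_{j\notin I}(c_j\vee\Delta)\,x_j\ :\ x\text{ covers }I\Big\},
$$

with $\min\emptyset=\infty$. Let $\kappa(c,\Delta)\triangleq\max_{|I|\ge2}\kappa_I(c,\Delta)$. The *problem complexity at prices $c$* is

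$$
Q^*(c)\triangleq\sup_{\Delta\in(0,1/2]}\ \min\Big\{T\Delta,\ \frac{\kappa(c,\Delta)}{\Delta^2}\Big\}.
$$

When $G$ has all self-loops, $Q^*(\mathbf 1)$ is the quantity $Q^*$ of Kocák and Carpentier, under the substitution $x=T\Delta^2\pi$. Their constraint $\pi(V)\le1$ only excludes vectors that cost more than $T\Delta$. The clipped prices $c_j\vee\Delta$ appear in the stochastic analysis of Marinov et al. (2022).

**Lemma 2.3.** *Let $Q=Q^*(c)$ and $\Delta\in(0,1/2]$.*

1. *$Q^*$ is nondecreasing in each price, and $Q^*(c/2)\ge Q/2$.*
2. *$\kappa(c,\Delta)\ge\Delta$ and $\sqrt T/2\le Q\le T/2$.*
3. *If $T\Delta>Q$, then $\kappa(c,\Delta)\le Q\Delta^2$. If $T\Delta<Q$, then $\kappa(c,\Delta)\ge\Delta Q^2/T$.*
4. *$\kappa_I(c,\Delta)\le\kappa(c,\Delta)$ for every nonempty $I\subseteq V\setminus F$.*

The proof is in Appendix A.

## 3. Lower Bound

Announcing all the final gaps would identify the best action. We announce as much as possible short of that. For $c\in[0,1/2]^N$, let $\mathcal L(c)$ be the set of loss sequences for which some action $j^*$ has $g_{j^*}=0$ and every other action has $g_j=c_j$ exactly.

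**Theorem 3.1.** *For every $G$, $T$ and $c\in[0,1/2]^N$, and every learner, even one that knows $c$, there is a sequence in $\mathcal L(c)$ on which*

$$
\mathbb E[\mathcal R_T]\ \ge\ 2^{-12}\min\Big\{Q^*(c),\ T\min_jc_j\Big\}.
$$

The second term is needed because a learner who knows $c$ can always play the action with the smallest $c_j$.

*Proof idea.* During the first half of the game, the actions of a worst set $I$ are tied and every other action $j$ is worse by $c_j$. Either the learner pays to cover $I$, or some action of $I$ is observed too rarely for a change in its mean to be noticed. This dichotomy follows Kocák and Carpentier. We stop the noise of each action before it moves the total too far, and we use the second half to set the final gaps exactly. The proof is in Appendix B.

## 4. Algorithm

The algorithm Exp3-EX of Kocák and Carpentier mixes exponential weights with a distribution on carefully chosen dominating sets. We cannot choose such sets, because their prices are unknown. Instead we reward each action for the information it provides and let the weights find the cheap sources.

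### 4.1 Main Algorithm

Fix a failure probability $\varepsilon\in(0,1)$ and set

$$
\Lambda\triangleq\log\frac{(N+2)\log_2(4T)}{\varepsilon}.
$$

The algorithm runs in phases, each with its own learning rate $\eta$. In round $t$ it draws $i_t$ from a distribution $p_t$. Define

$$
O_{t,i}\triangleq\mathbb I\{i\in N^{out}_{i_t}\},\qquad \bar P_{t,i}\triangleq p_t(N^{in}_i)+2\eta,\qquad \Theta_t\triangleq4+\sum_{i\notin F}\frac{p_{t,i}}{\bar P_{t,i}}.
$$

**Loss estimates.** If $F=\emptyset$, we use the implicit exploration estimates $\hat\ell_{t,i}\triangleq\ell_{t,i}O_{t,i}/\bar P_{t,i}$ (Kocák et al., 2014; Neu, 2015). Otherwise we shift the losses, in the spirit of Alon et al. (2015). Let $h$ be an action of $F$ with the largest $p_{t,h}$, and set

$$
\hat\ell_{t,h}\triangleq1,\qquad \hat\ell_{t,i}\triangleq\frac{\ell_{t,i}O_{t,i}}{\bar P_{t,i}}+\frac{(1-\ell_{t,h})O_{t,h}}{\bar P_{t,h}}\quad(i\ne h).
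$$

**Information bonus.** Action $j$ receives

$$
b_{t,j}\triangleq\eta^2\sum_{i\in N^{out}_j\setminus F}\frac{p_{t,i}}{\bar P_{t,i}^2}.
$$

This is the rate at which additional observations from $j$ would reduce the variance term $\eta^2\Theta_t$.

**Record tax.** Let $m_{t,j}\triangleq m_{t-1,j}\vee p_{t,j}$ be the largest probability that $j$ has had in the current phase. Action $j$ pays

$$
a_{t,j}\triangleq1-m_{t-1,j}/m_{t,j}.
$$

> **Algorithm 1: Exp3-HP**
>
> Set $\eta=1$ and open a phase. Opening a phase makes $p$ uniform and sets $m_j=\rho_j=0$ for all $j$.
>
> For $t=1,\dots,T$:
>
> 1. Play $i_t\sim p_t$ and compute $\hat\ell_t$, $b_t$ and $a_t$.
> 2. Set $p_{t+1,j}\propto p_{t,j}\exp(-\eta\hat\ell_{t,j}-a_{t,j}+b_{t,j})$.
> 3. With $Y_t\triangleq\sum_ip_{t,i}(1-e^{-\eta\hat\ell_{t,i}})$, add $Y_t-\eta\hat\ell_{t,j}+5\eta^2\Theta_t$ to each $\rho_j$.
> 4. If $\max_j\rho_j>12\Lambda$ and $\eta>1/T$, halve $\eta$ and open a new phase.

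The statistic $\rho_j$ monitors the regret against $j$ in the current phase. A round takes $O(N+|E|)$ operations.

Bonuses that cancel terms attached to the comparator go back to Exp3.P (Auer et al., 2002); see also Zimmert and Lattimore (2022). Negative regret terms triggered by record probabilities appear in Agarwal et al. (2017) and Foster et al. (2020), where the records are lows. Here the records are highs, and the bonus goes to the observers of a poorly observed action.

### 4.2 Exploration in Hindsight

Covers appear only in the analysis, where they may depend on the final gaps. Let

$$
H\triangleq1\ \text{ if $G$ is undirected},\qquad H\triangleq\log_2(4T)\ \text{ otherwise}.
$$

The next lemma says that, for any distribution and any prices, a cheap cover handles all actions except a set with small variance.

**Lemma 4.1.** *Let $p$ be a distribution on $V$, let $\eta\in(1/T,1]$ be a power of two, and put $\bar P_i=p(N^{in}_i)+2\eta$. For all $c$ and $\Delta$, there are a set $S\subseteq V\setminus F$ and a vector $x$ covering $S$ such that*

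$$
\sum_j(c_j\vee\Delta)\,x_j+\Delta\sum_{i\notin S\cup F}\frac{p_i}{\bar P_i}\ \le\ 16H\,\kappa(c,\Delta).
$$

The proof is in Appendix C.

### 4.3 Main Upper Bound Theorem

**Theorem 4.2.** *For every directed graph and every adaptive adversary, Exp3-HP satisfies, with probability at least $1-\varepsilon$,*

$$
\mathcal R_T\ \le\ 2^{13}\Lambda\sqrt H\;Q^*(g),
$$

*where $g$ is the realized vector of gaps in hindsight.*

*Proof idea.* We show that the last completed phase could not have ended if $1/\eta$ were much larger than $Q^*(g)$. There are three ingredients.

1. Because of the bonus, the learner does about as well as if it had added any fixed exploration vector $u$. We may choose $u$ after the game.
2. We take $u$ proportional to the sum of the covers from Lemma 4.1 over the phase. An action that needed covering in $n$ rounds is then covered at a level proportional to $n$. The resulting variance is of order $\sum_i\max_tp_{t,i}$, which the tax cancels.
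3. Since $u$ is fixed, its cost depends only on the totals over the phase. If an action was expensive in this phase but has a small final gap, it gained on the learner in the other phases. The regret bounds for those phases limit this gain.

The proof is in Appendix D.

## 5. Discussion

The proofs for this section are in Appendix E.

### 5.1 Optimality

**Corollary 5.1.** *Up to a factor $O(\sqrt H\log(NT))$, the following hold.*

1. *For $c\in[0,1/2]^N$, the minimax expected regret on $\mathcal L(c)$ is $\min\{Q^*(c),T\min_jc_j\}$.*
2. *For any $\gamma\in[0,1]^N$, let $c_j=\frac12\big(\gamma_j\vee\frac{Q^*(\gamma)}T\big)$. The minimax expected regret on $\mathcal L(c)$ is $Q^*(\gamma)$, and Exp3-HP attains it without knowing $\gamma$.*

The guarantee is therefore tight at every gap vector, once gaps are halved and those below the guaranteed average regret are rounded up. We do not determine the exact logarithmic factor. Since $Q^*\ge\sqrt T/2$, the theorem also does not give logarithmic regret on i.i.d. losses.

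### 5.2 Regime when Informative Actions are Cheap

**Corollary 5.2.** *Let $D\subseteq V$, and suppose that every action not observed from $D$ has a self-loop. Let $\alpha_D$ be the independence number of the graph induced by those actions. Then*

$$
Q^*(g)\le\max\Big\{\sqrt{2(|D|+2\alpha_D)T},\ \Big(2T\sum_{j\in D}\big(L_{T,j}-\min_kL_{T,k}\big)\Big)^{1/3}\Big\}.
$$

Exp3-HP achieves this bound, up to logarithms, for the best $D$ in hindsight. Suppose that some dominating set of size $d$ consists of actions that finish within $\sqrt{dT}$ of the best. The regret is then $\widetilde O(\sqrt{dT})$, however large $\alpha$ is. In the worst case, hubs in a graph with self-loops stop helping once $T\ge\alpha^3$. With prices in hindsight, they can help at every horizon.

**Example 1.** On a star with self-loops whose hub finishes $\Gamma$ behind the best action,

$$
Q^*(g)\asymp\min\{\sqrt{NT},\ \sqrt T+(\Gamma T)^{1/3}\}.
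$$

If the leaves have no self-loops and $N\ge3$, then $Q^*(g)\asymp\sqrt T+(\Gamma T)^{1/3}$. The two rates of Lee et al. (2020) on this graph are the endpoints $\Gamma=0$ and $\Gamma=T$.

**Example 2.** Take $d$ hubs with self-loops that finish $\Gamma_1,\dots,\Gamma_d$ behind the best action. If each hub observes its own two or more loopless leaves, then

$$
Q^*(g)\asymp\min\Big\{T,\ \sqrt{dT}+\Big(T\sum_k\Gamma_k\Big)^{1/3}\Big\}.
$$

If every hub observes all actions, then $Q^*(g)\asymp\sqrt T+(T\min_k\Gamma_k)^{1/3}$. Only the hub that ends up cheapest matters.

### 5.3 Regret Has to Be Recovered

Theorem 4.2 cannot follow from a bound on the running maximum of the regret. Take the star of Section 2.2 and apply Theorem 3.1 with horizon $T/2$ and all prices $1/2$. Every learner has expected regret $\Omega(T^{2/3})$ at half-time on some sequence. Continue that sequence with loss $0$ for the hub and $1/2$ for the leaves. The hub finishes as a best action, so $Q^*(g)\asymp\sqrt T$. Any algorithm with our guarantee must therefore win back regret that it could not avoid earlier.

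## A. Proof of Lemma 2.3

**Part 1.** The objective in Definition 2.2 is nondecreasing in $c$, and $(c_j/2)\vee\Delta\ge(c_j\vee\Delta)/2$.

**Part 2.** A cover of a nonempty set has mass at least one, and every coefficient of the objective is at least $\Delta$. Hence $\kappa\ge\Delta$. Taking $\Delta=1/(2\sqrt T)$ gives $Q\ge\sqrt T/2$. The upper bound follows from $T\Delta\le T/2$.

**Part 3.** The first claim holds because $\min\{T\Delta,\kappa/\Delta^2\}\le Q$. For the second, note that $\kappa(c,\Delta)/\Delta$ is nonincreasing in $\Delta$, since the coefficients $1$ and $(c_j/\Delta)\vee1$ are. For $q\in(T\Delta,Q)$, there is $\Delta'\ge q/T$ with $\kappa(c,\Delta')\ge q\Delta'^2$. Then

$$
\frac{\kappa(c,\Delta)}\Delta\ge\frac{\kappa(c,\Delta')}{\Delta'}\ge\frac{q^2}T.
$$

Letting $q\uparrow Q$ proves the claim.

**Part 4.** Only the case $I=\{i\}$ needs proof. If $i$ has a self-loop, then $\kappa_{\{i\}}=\Delta\le\kappa$. Otherwise, since $i\notin F$, some $k\ne i$ does not observe $i$. Every cover of $\{i,k\}$ puts mass at least one on $N^{in}_i$, which is disjoint from $\{i,k\}$. Therefore

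$$
\kappa_{\{i,k\}}\ge\min_{j\in N^{in}_i}(c_j\vee\Delta)=\kappa_{\{i\}}.\qquad\square
$$

## B. Proof of Theorem 3.1

Let $W=\min\{Q^*(c),T\min_jc_j\}$ and $n=\lfloor T/2\rfloor\ge T/3$. Fix a learner.

**Step 1: Setting the final gaps.** Call a sequence of $n$ loss vectors *admissible* if

$$
e_j\triangleq L_{n,j}-\min_kL_{n,k}\le Tc_j\quad\text{for all }j.
$$

Let $j^*$ be a best action of such a sequence. In each remaining round, give $j^*$ loss $0$, and give every $j\ne j^*$ loss $(Tc_j-e_j)/(T-n)\in[0,1]$. The completed sequence lies in $\mathcal L(c)$, and the regret does not decrease in the added rounds.

It therefore suffices to find a random admissible sequence with $\mathbb E[\mathcal R_n]\ge2^{-12}W$. Averaging then gives a fixed one.

A sequence of signs *stopped at $m$* is one in which all signs are replaced by $0$ after the partial sum first reaches $\pm m$.

**Step 2: The case $W\le16\sqrt T$.** Let $m=\lfloor\sqrt n\rfloor$. Since $T\le2n+1\le7m^2$, we have $m\ge\sqrt T/3$. Let $(\sigma_t)_{t\le n}$ be independent fair signs stopped at $m$, with sum $S$. Put $\lambda=\frac12\min\{1,W/m\}$.

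Give action $1$ loss $\frac12+\lambda\sigma_t$ and all other actions loss $\frac12-\lambda\sigma_t$. This is admissible because $2\lambda m\le W$. The learner's expected loss is $n/2$, so $\mathbb E[\mathcal R_n]=\lambda\,\mathbb E|S|$.

Let $q=\mathbb P(|S|=m)$, so that $\mathbb E[S^2]\ge qm^2$. The quantity $\mathbb E[S^2]$ also equals the expected number of nonzero signs, which is at least $(1-q)n$. Thus $\mathbb E[S^2]\ge m^2/2$, and $|S|\le m$ gives $\mathbb E|S|\ge m/2$. Hence

$$
\mathbb E[\mathcal R_n]\ge\tfrac14\min\{m,W\}\ge W/192.
$$

**Step 3: Construction for $W>16\sqrt T$.** Let $\Delta=W/(2T)$. Then $c_j\ge\Delta$ for all $j$. By Lemma 2.3(3), there is a set $I$ with $|I|\ge2$ and

$$
\kappa_I(c,\Delta)\ge2W\Delta^2.\tag{1}
$$

For each action $j$, independently, let $(\sigma_{t,j})_{t\le n}$ be independent fair signs stopped at $\lfloor W\rfloor$. Set

$$
\ell_{t,j}=c_j\,\mathbb I\{j\notin I\}+\frac{1+\sigma_{t,j}}4\in[0,1].
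$$

Every realization is admissible, because $e_j\le nc_j+W/2\le Tc_j$. Call this law $\mathbb P^0$.

Let $T_j$ count the plays of $j$ in the first $n$ rounds. Let $O_i=\sum_{j\in N^{in}_i}T_j$ count the observations of $i$, and put $n_0=\lfloor\Delta^{-2}\rfloor$.

**Step 4: The learner covers $I$.** Suppose that $\mathbb P^0(O_i>n_0)\ge1/2$ for all $i\in I$. Then the vector $x_j=2\Delta^2\,\mathbb E^0[T_j]$ covers $I$. Comparing the learner with any fixed action of $I$ and using (1),

$$
\mathbb E^0[\mathcal R_n]\ge\sum_{j\notin I}c_j\,\mathbb E^0[T_j]\ge\frac{\kappa_I(c,\Delta)}{2\Delta^2}-n\Delta\ge\frac{3W}4.
$$

**Step 5: The learner neglects an action.** Otherwise, some $i\in I$ has $\mathbb P^0(O_i\le n_0)>1/2$. Define

$$
A^-=\{O_i\le n_0,\ T_i\le n/2\},\qquad A^+=\{O_i\le n_0,\ T_i>n/2\},
$$

and choose $s\in\{-,+\}$ with $\mathbb P^0(A^s)\ge1/4$. Put $\mu=\Delta/8$. Let $\mathbb P^s$ be the same construction, except that the signs of $i$ have mean $s\mu$ before stopping.

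Let $B$ be the event that the partial sums of the signs of $i$ reach $\pm\lfloor W\rfloor$. We have $\lfloor W\rfloor-n\mu\ge W/2$. By Kolmogorov's maximal inequality, $B$ has probability at most $4n/W^2\le1/128$ under both laws.

Consider auxiliary games in which the signs of $i$ are never stopped. Outside $B$, they coincide with the original games. In an auxiliary game the signs of $i$ are i.i.d., so we may draw them only when they are observed. The event $A^s$ is then determined by the learner's randomness, the signs of the other actions, and the first $n_0$ signs drawn for $i$.

Each of these $n_0$ signs contributes a Kullback–Leibler divergence of $-\frac12\log(1-\mu^2)\le\mu^2$. By Pinsker's inequality, the probabilities of $A^s$ in the two auxiliary games differ by at most $\sqrt{n_0\mu^2/2}<0.09$. Consequently,

$$
\mathbb P^s(A^s\setminus B)\ge\frac14-\frac2{128}-0.09\ge\frac18.
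$$

If $s=-$, compare the learner with $i$. Until the signs of $i$ stop, each play of another action has conditional expected regret at least $\mu/4$. If $s=+$, compare with another action of $I$. Until the signs of $i$ stop, each play of $i$ has conditional expected regret $\mu/4$.

In both cases every other round has nonnegative conditional expected regret, and on $A^s\setminus B$ there are at least $n/2$ costly rounds. Hence

$$
\mathbb E^s[\mathcal R_n]\ge\frac\mu4\cdot\frac n2\cdot\frac18\ge\frac W{3072}.\qquad\square
$$

## C. Proof of Lemma 4.1

Write $w_j=c_j\vee\Delta$, $\theta_i=p_i/\bar P_i$, $\kappa=\kappa(c,\Delta)$ and $V'=V\setminus F$. Consider the linear program

$$
\min_{x,s\ge0}\ \sum_{j\in V}w_jx_j+\Delta\sum_{i\in V'}\theta_is_i\quad\text{subject to}\quad x(N^{in}_i)+s_i\ge1\quad(i\in V').
$$

It suffices to show that its value is at most $8H\kappa$. Indeed, take an optimal pair $(x,s)$ and let $S=\{i\in V':s_i\le1/2\}$. The vector $2x$ covers $S$, and $1\le2s_i$ for $i\in V'\setminus S$. The lemma then holds for $S$ and $2x$.

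By duality, the value equals $y(V')$ for some $y\ge0$ supported on $V'$ with

$$
y(N^{out}_j)\le w_j\quad(j\in V),\qquad y_i\le\Delta\theta_i\quad(i\in V').
$$

**Step 1: Partition.** We split $V'$ into at most $H$ parts $B$, each satisfying

$$
\sum_{j\in B}y_j\,y(N^{out}_j\cap B)\le2\Delta\,y(B).\tag{2}
$$

For a general graph, write $\eta=2^{-k}$. All the $\bar P_i$ lie in $[2^{1-k},4]$. We can therefore form $k+1\le H$ parts within which they differ by a factor of at most two. The left side of (2) equals

$$
\sum_{i\in B}y_i\sum_{j\in N^{in}_i\cap B}y_j\le\sum_{i\in B}y_i\sum_{j\in N^{in}_i}\frac{2\Delta p_j}{\bar P_i}\le2\Delta\,y(B).
$$

For an undirected graph, take $B=V'$. By symmetry, the left side of (2) is at most

$$
2\sum_iy_i\sum_{j\in N^{in}_i:\ \bar P_j\ge\bar P_i}y_j\le2\sum_iy_i\,\frac{\Delta\,p(N^{in}_i)}{\bar P_i}\le2\Delta\,y(B).
$$

**Step 2: A hard set in each part.** Fix a part with $y(B)>0$ and let

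$$
I=\{j\in B:y(N^{out}_j\cap B)\le4\Delta\}.
$$

By (2) and Markov's inequality, $y(I)\ge y(B)/2$. For any $x'$ covering $I$,

$$
y(I)\le\sum_{i\in I}y_i\,x'(N^{in}_i)=\sum_jx'_j\,y(N^{out}_j\cap I)\le4\Delta\,x'(I)+\sum_{j\notin I}w_jx'_j.
$$

Thus $y(I)\le4\kappa_I(c,\Delta)\le4\kappa$, by Lemma 2.3(4). This gives $y(B)\le8\kappa$. Summing over the parts gives $y(V')\le8H\kappa$. $\square$

## D. Proof of Theorem 4.2

Number the phases from $0$, so that phase $k$ has $\eta=2^{-k}$. There are at most $\log_2(4T)$ phases. Write $z_{t,j}=\eta\hat\ell_{t,j}$, and note that $z_{t,j}$, $a_{t,j}$ and $b_{t,j}$ all lie in $[0,1]$. Also $\Lambda\ge1\vee\log N$.

In the next two lemmas, sums over $t$ run from the start of a phase to any given round of that phase. The statistic $\rho_j$ is evaluated after step 3 of that round.

**Lemma D.1.** *With probability at least $1-\varepsilon$, for all phases, rounds and actions $j$,*

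$$
\eta\sum_t(\ell_{t,i_t}-\ell_{t,j})\le\rho_j+3\Lambda.
$$

*Proof.* Let $\mathbb E_t$ denote expectation over $i_t$, given the past and $\ell_t$. Consider a variable $\xi=vO_{t,i}/\bar P_{t,i}$ with $v\in[0,1]$, and put $P=p_t(N^{in}_i)$. Then

$$
v-\mathbb E_t\xi\le\frac{2\eta}{\bar P_{t,i}},\qquad\mathbb E_t\xi^2\le\frac1{\bar P_{t,i}},\qquad\mathbb E_te^{2\eta\xi}\le e^{2\eta v}.\tag{3}
$$

The first two bounds are direct, and the third is trivial if $P=0$. If $P>0$, apply $e^r\le1/(1-r)$ with $r=2\eta v/\bar P_{t,i}$. This gives $e^{2\eta\xi}\le1+2\eta vO_{t,i}/P$, and the third bound follows.

Let $\ell'_t=\ell_t$ if $F=\emptyset$, and $\ell'_{t,j}=\ell_{t,j}+1-\ell_{t,h}$ otherwise. We claim that

$$
\eta\langle p_t,\ell'_t\rangle-\mathbb E_t\langle p_t,z_t\rangle\le2\eta^2\Theta_t,\qquad\mathbb E_t\sum_ip_{t,i}z_{t,i}^2\le2\eta^2\Theta_t,\qquad\mathbb E_te^{z_{t,j}}\le e^{\eta\ell'_{t,j}}.\tag{4}
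$$

For $F=\emptyset$, this follows from (3) and Jensen's inequality. Otherwise $\hat\ell_{t,h}=\ell'_{t,h}=1$, and every other estimate is a sum of two variables of the form $\xi$. We have $\bar P_{t,h}\ge1-p_{t,h}$, and $\bar P_{t,i}\ge1-p_{t,i}\ge1/2$ for $i\in F\setminus\{h\}$. Hence

$$
\sum_{i\ne h}p_{t,i}\Big(\frac1{\bar P_{t,i}}+\frac1{\bar P_{t,h}}\Big)\le\Theta_t-1.
$$

The three claims in (4) now follow from (3), using respectively linearity, $(\xi+\xi')^2\le2\xi^2+2\xi'^2$, and the Cauchy–Schwarz inequality.

Since $z-z^2/2\le1-e^{-z}\le z$ for $z\ge0$, (4) gives

$$
\mathbb E_tY_t\ge\eta\langle p_t,\ell'_t\rangle-3\eta^2\Theta_t,\qquad\mathbb E_tY_t^2\le2\eta^2\Theta_t.
$$

Therefore

$$
\mathbb E_te^{-Y_t}\le1-\mathbb E_tY_t+\tfrac12\mathbb E_tY_t^2\le\exp\big(-\eta\langle p_t,\ell'_t\rangle+4\eta^2\Theta_t\big).
$$

It follows that each of the following $N+2$ variables $X_t$ satisfies $\mathbb E_te^{X_t}\le1$, the first by Hoeffding's lemma:

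$$
\eta(\ell'_{t,i_t}-\langle p_t,\ell'_t\rangle)-\eta^2\Theta_t,\qquad\eta\langle p_t,\ell'_t\rangle-Y_t-4\eta^2\Theta_t,\qquad z_{t,j}-\eta\ell'_{t,j}\quad(j\in V).
$$

The phase containing round $t$ is known before that round. By Ville's inequality, the partial sums of one such variable within a given phase ever exceed $\Lambda$ with probability at most $e^{-\Lambda}$. Take a union bound over variables and phases, and add the three sums. The lemma follows because $\ell'_{t,i_t}-\ell'_{t,j}=\ell_{t,i_t}-\ell_{t,j}$. $\square$

**Lemma D.2.** *Let $M=\sum_i\max_tp_{t,i}$, with the maximum taken over the same rounds. For every $j$,*

$$
\rho_j\le3\Lambda-\frac M5+7\eta^2\sum_t\Theta_t-\sum_tb_{t,j}.
$$

*Proof.* For $z,a,b\in[0,1]$,

$$
e^{-z-a+b}\le e^{-z}-e^{-z}(1-e^{-a})+(e^b-1)\le e^{-z}-\frac a5+2b.
$$

Exchanging the order of summation gives $\langle p_t,b_t\rangle\le\eta^2\Theta_t$. The normalizing constant $Z_t$ in step 2 thus satisfies

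$$
-\log Z_t\ge1-Z_t\ge Y_t+\tfrac15\langle p_t,a_t\rangle-2\eta^2\Theta_t.
$$

The probability of $j$ starts at $1/N$ and never exceeds one, so

$$
-\sum_t\log Z_t\le\log N+\sum_t(z_{t,j}+a_{t,j}-b_{t,j}).
$$

It remains to account for the tax. We have $p_{t,i}a_{t,i}=m_{t,i}-m_{t-1,i}$, so $\sum_t\langle p_t,a_t\rangle=M$. In the first round of the phase, $a_{t,j}=1$ and $m_{t,j}=1/N$. Afterwards $a_{t,j}\le\log(m_{t,j}/m_{t-1,j})$. Hence $\sum_ta_{t,j}\le1+\log N$.

Combining these bounds with the definition of $\rho_j$ and with $1+2\log N\le3\Lambda$ proves the lemma. $\square$

We now work on the event of Lemma D.1. The rest of the argument is deterministic, so our choices may depend on the whole trajectory. Let $Q=Q^*(g)$. We may assume that $\mathcal R_T\ge0$ and $Q<T/4$, since otherwise the theorem is trivial.

**Step 1: Regret within a phase.** In a phase with rate $\eta$, the regret against every action is at most $16\Lambda/\eta$. This is clear if $\eta\le1/T$. Otherwise, $\rho_j\le12\Lambda$ before the last round of the phase. Lemma D.1 bounds the regret up to that point by $15\Lambda/\eta$, and the last round adds at most one.

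Let round $T$ belong to phase $K$. If $K=0$, then $\mathcal R_T\le16\Lambda\le32\Lambda Q$ and we are done. Otherwise, from now on let $\eta=2^{-(K-1)}$, and let $\rho$, $M$ and all sums over $t$ refer to the completed phase $K-1$. Summing over all phases gives

$$
\mathcal R_T\le64\Lambda/\eta.\tag{5}
$$

The phases other than $K-1$ contribute at most $48\Lambda/\eta$ to the regret against any action. By (5), it suffices to derive a contradiction from

$$
1/\eta\ge2^7\sqrt H\,Q.\tag{6}
$$

**Step 2: The final gaps bound the prices in phase $K-1$.** The regret against $j$ over the whole game is $\mathcal R_T-Tg_j\ge-Tg_j$. The regret against $j$ in phase $K-1$ is therefore at least $-Tg_j-48\Lambda/\eta$. Lemma D.1 gives

$$
\rho_j\ge-\eta Tg_j-51\Lambda\quad\text{for all }j.\tag{7}
$$

Since the phase ended, some action $j_0$ has $\rho_{j_0}>12\Lambda$.

**Step 3: The exploration vector.** Put $\Delta=2Q/T<1/2$ and $A=16H\kappa(g,\Delta)/\Delta$. Lemma 2.3 gives $16\le A\le32HQ^2/T$. By (6),

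$$
64\eta^2TA\le\tfrac18,\qquad\eta T\Delta\le1.\tag{8}
$$

Apply Lemma 4.1 with prices $g$ to each $p_t$ of the phase. We obtain sets $S_t$ and vectors $x_t$ covering them, with

$$
x_t(V)\le A,\qquad\langle x_t,g\rangle\le A\Delta,\qquad\sum_{i\notin S_t\cup F}\frac{p_{t,i}}{\bar P_{t,i}}\le A.
$$

Define

$$
u=64\eta^2\sum_tx_t,\qquad U_i=u(N^{in}_i),\qquad n_i=|\{t:i\in S_t\}|.
$$

Then (8) and the covering property give

$$
u(V)\le\tfrac18,\qquad\eta T\langle u,g\rangle\le\tfrac18,\qquad U_i\ge64\eta^2n_i.\tag{9}
$$

**Step 4: Contradiction.** Let $\bar\rho=(1-u(V))\rho_{j_0}+\sum_ju_j\rho_j$. By (7) and (9),

$$
\bar\rho\ge\tfrac78\cdot12\Lambda-\tfrac{51}8\Lambda-\tfrac18\ge4\Lambda.\tag{10}
$$

Now average Lemma D.2 with the same weights, dropping the bonus term that carries the weight $1-u(V)$. Since $\langle u,b_t\rangle=\eta^2\sum_{i\notin F}p_{t,i}U_i/\bar P_{t,i}^2$, we get

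$$
\bar\rho\le3\Lambda-\frac M5+28\eta^2T+\eta^2\sum_t\sum_{i\notin F}p_{t,i}\Big(\frac7{\bar P_{t,i}}-\frac{U_i}{\bar P_{t,i}^2}\Big).
$$

The terms with $i\notin S_t$ contribute at most $7\eta^2TA$. For the terms with $i\in S_t$, use $7v-U_iv^2\le49/(4U_i)$, which holds for all real $v$. By (9), these terms contribute at most

$$
\sum_{i:\,n_i>0}\frac{49}{256\,n_i}\sum_{t:\,i\in S_t}p_{t,i}\le\frac{49}{256}M\le\frac M5.
$$

Using $A\ge16$ and (8), we conclude that

$$
\bar\rho\le3\Lambda+\eta^2T(28+7A)\le3\Lambda+9\eta^2TA<4\Lambda.
$$

This contradicts (10). Hence (6) fails, and (5) gives $\mathcal R_T\le2^{13}\Lambda\sqrt H\,Q$. $\square$

## E. Proofs for the Discussion

### E.1 Proof of Corollary 5.1

On $\mathcal L(c)$ we have $g\le c$. Theorem 4.2 with $\varepsilon=1/T$ therefore gives expected regret $O(\sqrt H\log(NT)\,Q^*(c))$. Always playing an action that minimizes $c_j$ gives regret at most $T\min_jc_j$. Together with Theorem 3.1, this proves the first claim.

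For the second claim, let $r=Q^*(\gamma)/T$. We have $T\min_jc_j\ge Q^*(\gamma)/2$, and Lemma 2.3(1) gives $Q^*(c)\ge Q^*(\gamma)/2$. Conversely, $T\Delta\le Q^*(\gamma)$ for $\Delta\le r$, while $c_j\vee\Delta\le\gamma_j\vee\Delta$ for $\Delta\ge r$. Hence $Q^*(c)\le Q^*(\gamma)$, and the bounds above apply. $\square$

### E.2 Proof of Corollary 5.2

Fix $I$, and let $J$ be the set of its actions that are not observed from $D$. We first show that $J$ has a cover supported on $J$ with mass at most $2\alpha_D$. This is trivial if $J$ is empty.

By duality, it suffices to bound $y(J)$ for every $y\ge0$ supported on $J$ with $y(N^{out}_j)\le1$ for all $j\in J$. The Motzkin–Straus inequality states that

$$
\frac{y(J)^2}{\alpha_D}\le\sum_iy_i^2+2\sum_{\{i,j\}}y_iy_j,
$$

where the last sum runs over pairs of distinct actions joined by an edge in at least one direction. All actions of $J$ have self-loops, so the right side is at most $2\sum_jy_j\,y(N^{out}_j)\le2y(J)$. Hence $y(J)\le2\alpha_D$.

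Adding the indicator of $D$ to this cover gives a cover of $I$. Therefore

$$
\kappa(g,\Delta)\le C\Delta+g(D),\qquad C=|D|+2\alpha_D.
$$

Finally,

$$
\min\Big\{T\Delta,\ \frac C\Delta+\frac{g(D)}{\Delta^2}\Big\}\le\max\Big\{\sqrt{2CT},\ \big(2T^2g(D)\big)^{1/3}\Big\}.\qquad\square
$$

### E.3 The Examples

In each example with at least two leaves, the maximum over $I$ is attained by the set of all leaves. The values of $\kappa(g,\Delta)$ are as follows.

| Graph | $\kappa(g,\Delta)$ |
|---|---|
| Star with self-loops | $\min\{(N-1)\Delta,\ (\Gamma/T)\vee\Delta\}$ |
| Star with loopless leaves | $(\Gamma/T)\vee\Delta$ |
| $d$ hubs with their own loopless leaves | $\sum_k\big((\Gamma_k/T)\vee\Delta\big)$ |
| $d$ hubs that observe all actions | $\min_k\big((\Gamma_k/T)\vee\Delta\big)$ |

The stated rates follow by balancing $T\Delta$ against $\kappa(g,\Delta)/\Delta^2$ over $\Delta\le1/2$.
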